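# Trading Simultaneous Local and Central Rényi Privacy Across Users and Tasks in the High-Privacy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that collects i.i.d. data and gives each user two Rényi privacy guarantees at once: a local one that holds against any behavior of the platform, and a central one for the published output. For Rényi order $\alpha=2$ or $\alpha\ge3$ and losses at most one, we determine, up to constant factors, when one population of users can replace another in *every* statistical task. The answer is governed by the function $\sum_i\min\{\varepsilon_i^{(l)}/R,\ (\varepsilon_i^{(c)})^{1/2}/L\}$ on the region $1\le L\le\sqrt R$. If one population dominates another according to this function, it can reproduce the output of any finite, fully interactive protocol of the other to total variation error $\delta$. A family of mean estimation problems shows that the condition is also necessary, up to constants. All constants depend only on $\alpha$ and $\delta$.

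We then turn to data acquisition. For every task and all regular priors on privacy sensitivities, we give a truthful mechanism whose expected payment is within a constant factor of the Bayesian optimum over all protocols with local losses below a small constant. It gives up $\delta$ in success probability. Given a table that depends on the task but not on the users, it finds its allocation by solving $O(n)$ convex quadratic programs.

## 1 Introduction

A person who contributes data to a study is exposed twice. The platform sees what she sends, and everyone else sees what the platform publishes. People weigh these exposures differently. Fallah, Makhdoumi, Malekian, and Ozdaglar [2022] modeled this by giving each user a local and a central Rényi privacy guarantee and paying her for both losses. For a given estimator, they reduced mechanism design to a pointwise optimization. They then developed an algorithm for estimating a scalar mean with Gaussian noise and a linear estimator.

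To use their reduction for another task, one must know which lists of guarantees allow that task to be solved. This is a set in $2n$ dimensions, defined by a search over all interactive protocols. We therefore ask:

*When can one collection of local and central privacy guarantees be substituted for another, whatever the platform wants to learn, and how should the platform buy them?*

The two kinds of guarantee cannot be compared separately. A population can match another in its local guarantees and in its central guarantees, yet be almost useless because the two are held by different people (Appendix A.1).

We show that the right unit of account is a *bundle* $(R,L)$ with $1\le L\le\sqrt R$. A user who carries a share $w$ of the bundle suffers local loss $wR$ and central loss $(wL)^2$. A population *affords* the bundle if its guarantees leave room for shares that add up to one. We assume throughout that $\alpha=2$ or $\alpha\ge3$, which includes every integer order above one. We also assume that losses are at most one and that local guarantees hold against any platform strategy. We obtain three results.

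First, each bundle measures the difficulty of a concrete problem. There is a mean estimation task that a population can solve if and only if it affords the bundle, up to constant factors (Theorem 1).

Second, these tasks decide the comparison for all other tasks. If one population affords the bundles of another, with constant slack, then it can simulate every protocol of the other on i.i.d. data while keeping both of its own guarantees (Theorem 2). This is our main result. The slack depends on $\alpha$ and the simulation error, but not on the number of users, the data domain, the number of rounds, or the spread of the guarantees.

Third, the platform can buy bundles instead of searching over protocols. Given a task-dependent table of sufficient bundles and regular priors, this yields a truthful mechanism for any task. Its payment is within a constant factor of the optimum over mechanisms with local losses below a small constant, at a small cost in success probability (Theorem 3).

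**Related literature:** Markets for differential privacy begin with Ghosh and Roth [2011]. Our market model and its payment identity come from Fallah et al. [2022], who build on Myerson [1981]. Fallah et al. [2024] treat local and central architectures separately.

Heterogeneous guarantees were proposed by Jorgensen et al. [2015] and Alaggan et al. [2017]. Sharp bounds are known for particular problems, notably mean estimation [Chaudhuri et al., 2025, Aliakbarpour et al., 2025, Dong and Ge, 2026]. Cyffers and Ziani [2026] compare personalized with uniform budgets for means and leave broader tasks open. In the hybrid model [Avent et al., 2017, Beimel et al., 2020], some users trust the curator and the others randomize locally. To our knowledge, no earlier work compares simultaneous local and central guarantees across all tasks. We pose the comparison in the spirit of Blackwell [1953].

General transformations of local protocols appear in Kasiviswanathan et al. [2011], Bun et al. [2018], and Joseph et al. [2019]. Duchi and Rogers [2019] prove lower bounds for specific estimation problems under full interaction. Amplification by shuffling [Erlingsson et al., 2019, Feldman et al., 2023] derives a central guarantee from a local one and is the closest precedent for Corollary 2. Theorem 2 must do more: it transfers to new users a central guarantee that may be far stronger than amplification provides.

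Our proofs borrow several ideas. Sampling users at unequal rates appears in Jorgensen et al. [2015], and volunteering by private coins in Balle et al. [2020]. Lemma 3(a) is a form of the concurrent composition argument of Lyu [2022]; see also Vadhan and Wang [2021]. Lemmas 1 and 2 are elementary versions of decompositions of the $K$-functional in interpolation theory [Brudnyi and Krugljak, 1991]. We also use Lindeberg's replacement method, Landau's derivative inequality, and the truncation of Fuk and Nagaev [1971]. The new step is to make the two guarantees work together: central privacy bounds the first derivative of the output distribution, and local privacy bounds the higher ones.

## 2 Problem Formulation

Users hold data in a set $\mathcal X$, and the platform publishes an element of a set $\mathcal Y$. All alphabets and conversation lengths are finite, and no bound depends on their sizes. We fix $\alpha=2$ or $\alpha\ge3$ and measure privacy, following Mironov [2017], by
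$$D_\alpha(\mu\|\mu')=\frac1{\alpha-1}\log\sum_y\mu(y)^\alpha\mu'(y)^{1-\alpha}.$$

### 2.1 Protocols, profiles, and bundles

In a *protocol*, the platform repeatedly selects a user and sends her a prompt, using its own coins and everything it has seen. She gives a random reply that depends on her datum and her own conversation so far. Users may be revisited in any order. At the end, the platform publishes an output. We write $M(\mathbf x)$ for the law of the output on the dataset $\mathbf x$.

**Definition 1.** A *profile* $\boldsymbol\varepsilon$ is a list of pairs with $0\le\varepsilon_i^{(c)}\le\varepsilon_i^{(l)}\le1$. An *$\boldsymbol\varepsilon$-protocol* satisfies the following for every user $i$.

1. For every strategy of prompting her, the laws of her conversation under any two data values have $D_\alpha\le\varepsilon_i^{(l)}$.
2. For all datasets $\mathbf x,\mathbf x'$ that differ only at $i$, we have $D_\alpha(M(\mathbf x)\|M(\mathbf x'))\le\varepsilon_i^{(c)}$.

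For a user who sends a single message, the first condition is the usual local Rényi guarantee. It implies the second condition with $\varepsilon_i^{(c)}=\varepsilon_i^{(l)}$, so the ordering in the definition loses nothing.

Privacy is required on all datasets, while accuracy is measured on i.i.d. data. A *task* is a family of distributions $P$ on $\mathcal X$, each with a set of acceptable outputs. A protocol's *success probability* is the infimum over $P$ of the probability of an acceptable output.

**Definition 2.** A *bundle* is a pair $(R,L)$ with $1\le L\le\sqrt R$. The *capacity* of a profile for it is
$$K_{\boldsymbol\varepsilon}(R,L)=\sum_i\min\left\{\frac{\varepsilon_i^{(l)}}{R},\ \frac{\sqrt{\varepsilon_i^{(c)}}}{L}\right\}.$$
The profile *affords* the bundle if $K_{\boldsymbol\varepsilon}(R,L)\ge1$.

Equivalently, some probability vector $w$ has $w_iR\le\varepsilon_i^{(l)}$ and $(w_iL)^2\le\varepsilon_i^{(c)}$ for all $i$. When $L=\sqrt R$, these are the losses of a Gaussian linear estimator of Fallah et al. [2022] with weights $w$. A smaller $L$ means stronger central privacy for the same local cost.

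To each bundle we attach a task $\mathsf T(R,L)$. Let $d=32\lceil R/L^2\rceil$. Fix $V\subset\{\pm1\}^d$ with $|V|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$, which exists by the Gilbert–Varshamov bound. For an unknown $v\in V$, each datum equals $v$ with probability $1/L$ and equals $0$ otherwise. The platform must identify $v$, or equivalently the mean $v/L$.

**Theorem 1.** *Let $\alpha=2$ or $\alpha\ge3$. There is a constant $C_\alpha\ge1$ such that the following hold for every bundle and every profile.*

1. *If $K_{\boldsymbol\varepsilon}(R,L)\le1/10$, every $\boldsymbol\varepsilon$-protocol has success probability at most $0.4$ on $\mathsf T(R,L)$.*
2. *If $K_{\boldsymbol\varepsilon}(R,L)\ge C_\alpha$, some $\boldsymbol\varepsilon$-protocol has success probability at least $0.9$ on $\mathsf T(R,L)$.*

All proofs are in the Appendix.

### 2.2 Data acquisition for a general task

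There are $n$ users. User $i$ has a private sensitivity $c_i\in[0,1]$, drawn independently from a known distribution $F_i$ with positive density $F_i'$. Her utility from a payment $t_i$ is
$$t_i-c_i\varepsilon_i^{(l)}-(1-c_i)\varepsilon_i^{(c)}.$$
As in Fallah et al. [2022], sensitivities are independent of the data, the guarantees protect only the data, and users follow the protocol after reporting their sensitivities.

A *mechanism* maps the reports $\mathbf c$ to a profile, a protocol with that profile, and payments. We impose accuracy as a constraint. Let $\mathrm{OPT}(p,\kappa)$ be the infimum of the expected total payment over Bayesian incentive compatible, interim individually rational mechanisms that, for every $\mathbf c$, have success probability at least $p$ and local losses at most $\kappa$.

**Assumption 1** (regularity)**.** *Each virtual cost $\psi_i(c)=c+F_i(c)/F_i'(c)$ is strictly increasing.*

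## 3 From arbitrary protocols to bundles

One protocol *$\delta$-simulates* another if, for every distribution $P$, their outputs on i.i.d. data from $P$ are within total variation distance $\delta$. The two protocols may have different numbers of users. For $\delta\in(0,1/2)$ we set
$$\theta=c_\alpha\delta^2,$$
where $c_\alpha>0$ is a sufficiently small constant that depends only on $\alpha$.

**Theorem 2.** *Let $\alpha=2$ or $\alpha\ge3$, and let $\boldsymbol\varepsilon,\boldsymbol\varepsilon'$ be profiles.*

1. *Suppose $K_{\boldsymbol\varepsilon'}(R,L)\ge8$ for every bundle with $K_{\boldsymbol\varepsilon}(R,L)\ge\theta/4$. Then every $\boldsymbol\varepsilon$-protocol is $\delta$-simulated by some $\boldsymbol\varepsilon'$-protocol.*
2. *Suppose some bundle has $K_{\boldsymbol\varepsilon}(R,L)\ge C_\alpha$ and $K_{\boldsymbol\varepsilon'}(R,L)\le1/10$. Then some $\boldsymbol\varepsilon$-protocol is not $\delta$-simulated by any $\boldsymbol\varepsilon'$-protocol.*

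Replacing every user by $k$ copies multiplies all capacities by $k$. The two parts therefore match up to constant factors in the sizes of the populations.

The proof describes a protocol by a short list of bundles. We will also use this description in the mechanism.

**Definition 3.** A *staircase* is a possibly empty list of bundles $(R_k,L_k)_{k=1}^m$ with $R_{k+1}\ge4R_k$ and $L_{k+1}\le L_k/2$. It is *dyadic* if each $R_k$ is a power of four and each $L_k$ is a power of two. It *$\theta$-covers* a profile if the users can be partitioned into sets $U_1,U_2,S_1,\dots,S_m$ such that:

- $\sum_{i\in U_1}\varepsilon_i^{(l)}\le\theta$ and $\sum_{i\in U_2}\sqrt{\varepsilon_i^{(c)}}\le\theta$;
- $\sum_{i\in S_k}\varepsilon_i^{(l)}\le\theta R_k$ for every $k$;
- $\sum_{i\in S_k}\sqrt{\varepsilon_i^{(c)}}\le\theta L_k$ for every $k$ with $L_k<\sqrt{R_k}$.

An *allocation* of a staircase to a population consists of one probability vector $(w_{kj})_j$ over its users for each $k$. The *loads* of user $j$ are
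$$\lambda_j=\sum_kw_{kj}R_k,\qquad \eta_j=\sum_kw_{kj}L_k\le\lambda_j. \tag{1}$$

**Lemma 1.** *Every profile $\boldsymbol\varepsilon$ is $\theta$-covered by a dyadic staircase with $K_{\boldsymbol\varepsilon}(R_k,L_k)\ge\theta/4$ for all $k$.*

**Lemma 2.** *If a profile $\boldsymbol\varepsilon$ has capacity at least $A>0$ for every bundle of a staircase, then some allocation has $\lambda_j\le8\varepsilon_j^{(l)}/A$ and $\eta_j\le8\sqrt{\varepsilon_j^{(c)}}/A$ for all $j$.*

**Proposition 1.** *Let $\alpha=2$ or $\alpha\ge3$. Suppose a staircase $\theta$-covers $\boldsymbol\varepsilon$, and allocate it to any population so that every $\lambda_j\le1$. Then every $\boldsymbol\varepsilon$-protocol is $\delta$-simulated by a protocol in which user $j$ has local loss at most $\lambda_j$ and central loss at most $\eta_j^2$.*

*Proof Sketch of Theorem 2:* Part 2 follows from Theorem 1. Part 1 combines the two lemmas with Proposition 1, whose proof runs as follows.

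We treat the original users as *roles*. A data-independent lottery gives each role in $S_k$ to new user $j$ with probability $w_{kj}$. The output is then that of the original protocol run on weighted empirical distributions.

Many roles may share one datum, so we must show that the output changes little. Local privacy bounds the output law even at complex values of the input distributions, and so it controls derivatives of every order. A second-order expansion then gives a small error for each bundle. Summing these errors directly would lose a factor that grows with $m$. Instead, we interpolate between the central bound on the first derivative and the local bound on the third. This makes the errors decay geometrically along the staircase.

For the new central guarantee, the original central guarantee bounds the linear effect of changing one datum. Local privacy bounds the remainder. ∎

The lottery adds interaction, even when the original protocol has none. For equal guarantees, the theorem gives a scaling law that holds for all tasks.

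**Corollary 1.** *Let $\alpha=2$ or $\alpha\ge3$. Let $\boldsymbol\varepsilon$ consist of $n$ users with local and central losses $(a,b)$, and let $\boldsymbol\varepsilon'$ consist of $n'$ users with losses $(a',b')$. Every $\boldsymbol\varepsilon$-protocol is $\delta$-simulated by an $\boldsymbol\varepsilon'$-protocol if*
$$n'a'\ge\frac{32}\theta\,na\qquad\text{and}\qquad n'\sqrt{b'}\ge\frac{32}\theta\min\{n\sqrt b,\sqrt{na}\}.$$

## 4 Near-optimal mechanisms with two-part guarantees for arbitrary tasks

### 4.1 Central privacy from local randomness

For the scalar mean, Fallah et al. [2022] found that accuracy depends on the local losses through their sum, and that local noise also supplies central privacy. The next corollary extends both observations to every task.

**Corollary 2.** *Let $\alpha=2$ or $\alpha\ge3$, and consider an $\boldsymbol\varepsilon$-protocol. Let $\lambda_1,\dots,\lambda_{n'}\in[0,1]$ have sum $R\ge\max\{1,\theta^{-1}\sum_i\varepsilon_i^{(l)}\}$. Then the protocol can be $\delta$-simulated with local losses $\lambda_j$ and central losses $\lambda_j^2/R$.*

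These central losses are exactly those of the Gaussian linear estimator with weights $\lambda_j/R$. The platform adds no further noise. It only keeps the outcome of the lottery unpublished.

### 4.2 Computing the allocation and the payments

Fix a task and a target success probability $p$. Its *table* lists each dyadic staircase that $\theta$-covers the profile of some protocol with success probability at least $p$, together with one such protocol. The stored protocols may have any number of users.

The table does not depend on the market's users or their priors. It records the statistical difficulty of the task, and we take it as an input. We do not claim that it can be computed efficiently for every task.

**Algorithm 1: Buying a staircase**

**Input:** The reports $\mathbf c$ and the table.

1. Set $\tilde\psi_j=\min\{\psi_j(c_j),1\}$.
2. For each listed staircase with all $R_k\le n$, solve
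$$\min_{\text{allocations }w}\ \sum_j\big(\tilde\psi_j\lambda_j+\eta_j^2\big)\quad\text{subject to }\lambda_j\le1/2\text{ for all }j. \tag{2}$$
3. Select the cheapest solution, breaking ties by a fixed rule. Simulate its stored protocol using Proposition 1.
4. Let $z_j(\mathbf c)=\lambda_j\mathbf 1\{\psi_j(c_j)<1\}$. Promise $\varepsilon_j^{(l)}=\lambda_j+\eta_j^2$ and $\varepsilon_j^{(c)}=\varepsilon_j^{(l)}-z_j$.
5. Pay $t_j=\varepsilon_j^{(c)}+c_jz_j(\mathbf c)+\int_{c_j}^1z_j(u,\mathbf c_{-j})\,du$.

**Theorem 3.** *Let $\alpha=2$ or $\alpha\ge3$, and suppose Assumption 1 holds. Consider any task with $\mathrm{OPT}(p,\theta/64)<\infty$. Algorithm 1 is dominant-strategy truthful and ex post individually rational. For every report vector, its local losses are at most one and its success probability is at least $p-\delta$. Its expected total payment is at most*
$$2(32/\theta)^2\cdot\mathrm{OPT}(p,\theta/64).$$
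*Given the table, its allocation requires at most $4n$ convex quadratic programs, each with $O(n\log(2n))$ variables.*

The integral in step 5 can be replaced by an unbiased one-sample estimate, which preserves truthfulness in expectation. For a staircase with one bundle, (2) has the solution
$$w_j=\min\Big\{\frac1{2R},\ \frac{(\mu-R\tilde\psi_j)_+}{2L^2}\Big\},$$
where $\mu$ makes the weights sum to one. Local costs push the weight toward the most trusting users, while central costs spread it out.

## 5 Conclusion

For losses at most one and orders $\alpha=2$ or $\alpha\ge3$, the bundles that a population affords determine its statistical value up to constant factors. This reduces data acquisition for a general task to a table and a family of convex programs.

Three questions remain open here. The first is whether Theorem 2 holds for $2<\alpha<3$, where inequality (11) is the only obstacle in our proof. The second is what replaces bundles when local losses are large. The third is whether the constant in Theorem 3 can be brought close to one.

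# A Additional results and proofs

## A.1 An illustrative example

Population A has $N^2$ users with local and central losses $(1,N^{-2})$. Population B has $N^2$ users with losses $(1,0)$ and another $N^2$ with losses $(N^{-2},N^{-2})$. The first group of B matches all of A's local losses, and the second matches all of A's central losses.

For the bundle $(N^2/C_\alpha^2,\,N/C_\alpha)$, population A has capacity $C_\alpha$, while B has capacity at most $C_\alpha^2/N^2$. By Theorem 1, for large $N$, A solves the corresponding task and B does not.

## A.2 Proofs

Write $\ell_i=\varepsilon_i^{(l)}$ and $s_i=\sqrt{\varepsilon_i^{(c)}}$, and let $e_x$ be the point mass at $x$. The letter $C$ denotes a constant that depends only on $\alpha$ and may change between lines. We use two standard facts: $D_2\le D_\alpha$, and $\sum_y\mu(y)^\alpha\mu'(y)^{1-\alpha}$ is jointly convex in $(\mu,\mu')$.

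**A preliminary lemma**

Fix an $\boldsymbol\varepsilon$-protocol. For a conversation $\tau$ with user $i$, let $f_i(\tau|x)$ be the product of the probabilities of her replies when her datum is $x$. By local privacy, this is positive for all $x$ or for none, and we discard conversations of the second kind. Extend $f_i(\tau|\cdot)$ linearly to measures on $\mathcal X$.

Suppose the data are independent with laws $\mathbf P=(P_i)$. The probability of a run is $\prod_if_i(\tau_i|P_i)$ times a factor that does not depend on the data. The output law $M(\mathbf P)$ is therefore multilinear, and it extends to complex arguments.

Put $r_{i,x}=f_i(\tau_i|x)/f_i(\tau_i|P_i)$. Let $\mathbf a=(a_i)$ be complex vectors with $\sum_xa_i(x)=0$. Writing $Y$ for the output, we have
$$M(\mathbf P+\mathbf a)(y)=\mathbb E_{\mathbf P}[\Lambda\,\mathbf 1\{Y=y\}],\qquad \Lambda=\prod_i(1+u_i),\qquad u_i=\sum_xa_i(x)(r_{i,x}-1). \tag{3}$$

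Let $\mathbb E_\sigma$ denote expectation when a strategy $\sigma$ talks to user $i$ alone and her datum has law $P_i$. Convexity gives $\mathbb E_\sigma r_{i,x}^\alpha\le e^{(\alpha-1)\ell_i}$. Since $\ell_i\le1$, we obtain
$$\mathbb E_\sigma r_{i,x}=1,\qquad \mathbb E_\sigma(r_{i,x}-1)^2\le e^{\ell_i}-1\le2\ell_i,\qquad \mathbb E_\sigma|r_{i,x}-1|^\alpha\le C\ell_i. \tag{4}$$
The last bound uses $|r-1|^\alpha\le r^\alpha-1-\alpha(r-1)$, valid for $r\ge0$ and $\alpha\ge2$.

For a complex measure $\mu$ on the support of $M(\mathbf P)$, define
$$\|\mu\|_{\mathbf P}^2=\sum_y\frac{|\mu(y)|^2}{M(\mathbf P)(y)}.$$
By Cauchy–Schwarz, $\|\mu\|_1\le\|\mu\|_{\mathbf P}$.

**Lemma 3.**

*(a) For nonnegative functions $\varphi_i$, we have $\mathbb E_{\mathbf P}\prod_i\varphi_i(\tau_i)\le\prod_i\max_\sigma\mathbb E_\sigma\varphi_i(\tau_i)$.*

*(b) We have $\|M(\mathbf P+\mathbf a)\|_{\mathbf P}^2\le\exp\big(2\sum_i\ell_i\|a_i\|_1^2\big)$.*

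*(c) If only $a_i$ is nonzero, then $\|M(\mathbf P+\mathbf a)-M(\mathbf P)\|_{\mathbf P}\le\sqrt2\,s_i\|a_i\|_1$.*

*Proof.* (a) For a partial conversation $\tau$, let $W_i(\tau)$ be the largest conditional expectation of $\varphi_i$ over all ways of continuing or stopping. In particular, $W_i\ge\varphi_i$. By the product form of the run probabilities, the conditional law of a user's next reply depends only on her own conversation and the prompt. Each step extends just one conversation, so $\prod_iW_i(\tau_i)$ is a supermartingale. Its initial value is the claimed bound.

(b) By (3) and Jensen's inequality, the left side is at most $\mathbb E_{\mathbf P}|\Lambda|^2$. By (4) and Minkowski's inequality,
$$\mathbb E_\sigma|1+u_i|^2=1+\mathbb E_\sigma|u_i|^2\le1+2\ell_i\|a_i\|_1^2.$$
Now apply (a).

(c) Let $\mathbf P^x$ be $\mathbf P$ with $P_i$ replaced by $e_x$. The difference equals $\sum_xa_i(x)\big(M(\mathbf P^x)-M(\mathbf P)\big)$. The laws $M(\mathbf P^x)$ and $M(\mathbf P)$ are a common mixture of output laws on pairs of datasets that differ only at $i$. Joint convexity gives $\|M(\mathbf P^x)-M(\mathbf P)\|_{\mathbf P}^2\le e^{s_i^2}-1\le2s_i^2$. The triangle inequality finishes the proof. ∎

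**Proof of Theorem 1**

*Part 1.* Let $P_v$ be the law of a datum, so that $\|P_v-e_0\|_1=2/L$. Let $S=\{i:\ell_i/R\le s_i/L\}$. Then $\sum_{i\in S}\ell_i\le R/10$ and $\sum_{i\notin S}s_i\le L/10$. Choose $v\in V$ that is output with probability at most $e^{-d/8}$ on the all-zero dataset.

Let $\mu$ be the output law when the users in $S$ have law $P_v$ and the others hold $0$. Lemma 3(b), based at the all-zero dataset, gives
$$\mu(v)^2\le e^{-d/8}\exp\big(0.8R/L^2\big)\le e^{-d/8+d/40}=e^{-d/10}.$$
Thus $\mu(v)\le e^{-1.6}<0.21$. Now switch the users outside $S$ to $P_v$, one at a time. By Lemma 3(c), the output moves by at most $\sum_{i\notin S}\sqrt2s_i/L<0.15$ in total variation. The success probability is below $0.4$.

*Part 2.* We construct a protocol for one convenient population. We then transfer it by Lemma 2 and Proposition 1, whose proofs do not use this theorem.

Take $N=\lceil10^6dL^2\rceil\le CR$ users. User $i$ picks a uniform coordinate $h_i$. She sends $h_i$ and a random sign $b_i$ whose mean is one third of that coordinate of her datum. The probability of any message changes by a factor of at most two with her datum, so her local loss is at most one.

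The platform forms the vector $Z$ with coordinates $Z_h=(3dL/N)\sum_{i:h_i=h}b_i$. Write $|z|=\|z\|_1/d$. We have $\mathbb EZ=v$ and $\mathbb E\|Z-v\|_2^2\le9d^2L^2/N$. Hence $\mathbb E|Z-v|\le0.003$, and $|Z-v|\le1/10$ with probability at least $0.97$.

Let $\phi$ equal $\pi/2$ on $[0,1/10]$, vanish on $[1/5,\infty)$, and be linear in between. The balls of radius $1/5$ around the points of $V$ are disjoint. If $Z$ lies in the ball around $v'$, the platform outputs $v'$ with probability $\sin^2\phi(|Z-v'|)$. In all remaining cases it outputs a failure symbol. The success probability is at least $0.97$.

The vector of square roots of the output probabilities is a $5\pi$-Lipschitz function of $Z$, from $|\cdot|$ to the Euclidean norm. Changing one message moves $Z$ by at most $6L/N$. By joint convexity of the squared Hellinger distance, the output laws $\mu,\mu'$ on neighboring datasets satisfy
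$$\sum_y\big(\sqrt{\mu(y)}-\sqrt{\mu'(y)}\big)^2\le CL^2/N^2.$$
Their likelihood ratio lies in $[1/2,2]$, where $r^\alpha-1-\alpha(r-1)\le C(\sqrt r-1)^2$. Every central loss is therefore at most $\min\{1,CL^2/N^2\}$.

This profile has $\sum_i\ell_i\le CR$ and $\sum_is_i\le CL$. Take $\delta=0.05$. For a large constant $A$, the single bundle $(A^2R,AL)$ then $\theta$-covers the profile. Set $C_\alpha=8A^2$. If $K_{\boldsymbol\varepsilon}(R,L)\ge C_\alpha$, then $K_{\boldsymbol\varepsilon}(A^2R,AL)\ge8$. Lemma 2 and Proposition 1 give an $\boldsymbol\varepsilon$-protocol with success probability at least $0.92$. ∎

**Proof of Lemma 1**

Put the users with $\ell_i=0$ in $U_1$. Order the rest so that $s_i/\ell_i$ is nonincreasing. For $r\ge0$, define
$$q(r)=\max\Big\{q\ge0:\sum_{i\le q}\ell_i\le\theta r\Big\},\qquad T(r)=\frac1\theta\sum_{i>q(r)}s_i.$$
The function $T$ is nonincreasing and eventually zero.

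By the ordering, $K_{\boldsymbol\varepsilon}(R,L)=\sum_{i\le q}\ell_i/R+\sum_{i>q}s_i/L$ for some $q$. If $q>q(R/4)$, the first sum exceeds $\theta/4$. Otherwise the second is at least $\theta T(R/4)/L$. Consequently,
$$T(R/4)>L/4\quad\Longrightarrow\quad K_{\boldsymbol\varepsilon}(R,L)\ge\theta/4. \tag{5}$$

Let $L_1$ be the least of $1,2,4,\dots$ with $T(L_1^2)\le L_1/2$. If $L_1=1$, add the first $q(1)$ users to $U_1$, put the others in $U_2$, and take the empty staircase. Otherwise set $R_1=L_1^2$. The minimality of $L_1$ gives the hypothesis of (5) for $(R_1,L_1)$.

Suppose we have constructed $(R_k,L_k)$ with $T(R_k)\le L_k/2$. If $T(R_k)\le1/2$, stop and set $m=k$. Otherwise let $L_{k+1}$ be the least power of two that is at least $T(R_k)$. Then $1\le L_{k+1}\le L_k/2$ and $T(R_k)>L_{k+1}/2$. Let $R_{k+1}$ be the least power of four with $T(R_{k+1})\le L_{k+1}/2$. Then $R_{k+1}\ge4R_k$, and minimality again gives the hypothesis of (5). The process ends because $L_k$ decreases.

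Let $S_1$ be the first $q(R_1)$ users, and let $S_k=\{i:q(R_{k-1})<i\le q(R_k)\}$ for $k\ge2$. Put the remaining users in $U_2$. Each $S_k$ has total local loss at most $\theta R_k$. For $k\ge2$ we have $\sum_{S_k}s_i\le\theta T(R_{k-1})\le\theta L_k$, while $L_1=\sqrt{R_1}$. Finally, $\sum_{U_2}s_i=\theta T(R_m)\le\theta$. ∎

**Proof of Lemma 2**

Ignore the users with $s_j=0$, who contribute nothing to any capacity. Order the rest so that $s_j/\ell_j$ is nonincreasing. The set $H_k=\{j:s_j/\ell_j\ge L_k/R_k\}$ is a prefix, and
$$\sum_{j\in H_k}\frac{\ell_j}{R_k}+\sum_{j\notin H_k}\frac{s_j}{L_k}\ge A.$$
Call $k$ *local* if the first sum is at least $A/2$, and *central* otherwise.

Place consecutive intervals $I_j$ of lengths $\ell_j$ on the half-line, starting at zero. For a local $k$, let $J_k=(AR_k/4,AR_k/2]$ and $w_{kj}=|I_j\cap J_k|/|J_k|$. This is a probability vector supported on $H_k$. The intervals $J_k$ are disjoint, so
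$$\sum_{k\text{ local}}w_{kj}R_k\le4\ell_j/A.$$
Whenever $w_{kj}>0$, we have $L_k\le R_ks_j/\ell_j$. Hence $\sum_{k\text{ local}}w_{kj}L_k\le4s_j/A$ as well.

For the central $k$, reverse the order of the users, give them intervals of lengths $s_j$, and use the disjoint intervals $J_k=(AL_k/4,AL_k/2]$. The resulting vector is supported outside $H_k$, where $R_k\le L_k\ell_j/s_j$. The same two bounds follow. Adding the two cases proves the lemma. ∎

**Proof of Proposition 1**

We index the original users, or roles, by $i$ and the new users by $j$. We may assume that $\ell_i>0$ on each $S_k$, by moving any other role to $U_1$. Fix $x_0\in\mathcal X$ and let $\rho=(\alpha-1)/(e^{\alpha-1}-1)$.

*Step 1: the protocol.* For each role $i\in S_k$, the platform offers the role to all new users. User $j$ accepts with probability $w_{kj}/(1+w_{kj})$, using her own coin. The offer is repeated until exactly one user accepts, and she becomes the role's *host*.

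Each user adds up $\ell_i$ over all offers of roles in $S_k$, counting repetitions. She refuses outright any offer that would take this total above $\rho R_k$. If the platform would need such an offer, it aborts and publishes a fixed output.

After the lottery, users take no more offers. Each accepted offer entitles the platform to one conversation with an independent copy of that role, run on the accepting user's datum. The platform runs the original protocol with the hosts. It plays the roles in $U_1\cup U_2$ itself, with datum $x_0$.

In one attempt, only $j$ accepts with probability $w_{kj}\prod_{j'}(1+w_{kj'})^{-1}$, and the product is at least $1/e$. So the hosts are independent, with law $w_k$ for the roles in $S_k$. They are also independent of the numbers $G_i$ of attempts, which have mean at most $e$ and variance at most $e^2$.

An abort occurs exactly when $\sum_{S_k}\ell_iG_i>\rho R_k$ for some $k$. This sum has mean at most $e\theta R_k\le\rho R_k/2$ and variance at most $e^2\theta R_k$. By Chebyshev's inequality, the abort probability is
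$$\beta\le\sum_kC\theta/R_k\le C\theta.$$

For $\mathbf Q=(Q_1,\dots,Q_m)$, let $\Phi(\mathbf Q)$ be the original output law when the roles in $S_k$ have independent data with law $Q_k$ and the others hold $x_0$. On a dataset $\mathbf x$, the new protocol publishes the fixed output with probability $\beta$. Otherwise its output has law $\Phi(\mathbf Q(\mathbf x))$, where
$$Q_k(\mathbf x)=\sum_jw_{kj}e_{x_j}.$$

*Step 2: local privacy.* Fix user $j$, any platform strategy, and two data values. The lottery does not depend on her datum. Given its outcome, the likelihood ratio of her conversation is the product of the ratios of the accepted copies. By Lemma 3(a), its conditional $\alpha$-th moment is at most $\exp\big((\alpha-1)\sum_{\text{accepted}}\ell_i\big)$.

An offer of $i\in S_k$ multiplies this exponential, in conditional expectation, by at most
$$1+w_{kj}\big(e^{(\alpha-1)\ell_i}-1\big)\le\exp\big((\alpha-1)w_{kj}\ell_i/\rho\big).$$
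Dividing by the right-hand factors gives a supermartingale. On every path, the sum of $w_{kj}\ell_i$ over the offers she considers is at most $\rho\lambda_j$. The $\alpha$-th moment is therefore at most $e^{(\alpha-1)\lambda_j}$, so her local loss is at most $\lambda_j$.

*Step 3: derivatives of $\Phi$.* A *direction* is a difference of two distributions on $\mathcal X$. Let $\partial_k^a$ be the derivative in $Q_k$ along the direction $a$, and let $\|\cdot\|_{\mathbf Q}$ be the norm weighted by $1/\Phi(\mathbf Q)$. The following bounds hold at every tuple $\mathbf Q$ of distributions.

For $1\le r\le3$, we claim that
$$\big\|\partial_{k_1}^{a_1}\cdots\partial_{k_r}^{a_r}\Phi(\mathbf Q)\big\|_{\mathbf Q}\le C\prod_{t=1}^r\sqrt{\theta R_{k_t}}. \tag{6}$$
To see this, add $\zeta_ta_t$ to $Q_{k_t}$ for each $t$, where $\zeta_t$ is complex with modulus $(\theta R_{k_t})^{-1/2}$. The exponent in Lemma 3(b) is then at most $8r^2$. The derivative is the coefficient of $\zeta_1\cdots\zeta_r$, so Cauchy's integral formula gives (6).

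Next,
$$\|\partial_k^a\Phi(\mathbf Q)\|_{\mathbf Q}\le C\sqrt\theta\,L_k. \tag{7}$$
If $L_k=\sqrt{R_k}$, this is (6). Otherwise, multilinearity and Lemma 3(c) bound the left side by $2\sqrt2\sum_{S_k}s_i\le2\sqrt2\,\theta L_k$.

We now interpolate. Let $\gamma_k=(L_k/\sqrt{R_k})^{1/2}$, so that $\gamma_k\le2^{1-k}$. Fix $k$, $l$, a direction $a$, and a distribution $Q'$. For $t\in[0,1]$, let $g(t)$ be the value of $\partial_k^a\Phi$ when $Q_l$ is replaced by $(1-t)Q_l+tQ'$. By (7) and (6),
$$\|g(t)\|_1\le C\sqrt\theta L_k,\qquad\|g''(t)\|_1\le C\sqrt{\theta R_k}\,R_l.$$
For $0<t\le1$, Taylor's formula gives
$$\|g'(0)\|_1\le\frac2t\sup\|g\|_1+\frac t2\sup\|g''\|_1.$$
Taking $t=\gamma_k/\sqrt{R_l}\le1$ yields $\|g'(0)\|_1\le C\sqrt\theta\,\gamma_k\sqrt{R_kR_l}$. Every direction is a difference of two directions of the form $Q'-Q_l$, and we may exchange $k$ and $l$. Hence
$$\|\partial_k^a\partial_l^a\Phi(\mathbf Q)\|_1\le C\sqrt\theta\ 2^{-\max\{k,l\}}\sqrt{R_kR_l}. \tag{8}$$

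*Step 4: accuracy.* Let the new data $X_j$ be i.i.d. with law $P$, and define
$$Q_k^{(j)}=\sum_{j'\le j}w_{kj'}e_{X_{j'}}+\sum_{j'>j}w_{kj'}P.$$
Passing from $\mathbf Q^{(j-1)}$ to $\mathbf Q^{(j)}$ adds $w_{kj}(e_{X_j}-P)$ to the $k$-th argument. The first-order Taylor term has conditional mean zero. By (8),
$$\big\|\mathbb E\,\Phi(\mathbf Q(\mathbf X))-\Phi(P,\dots,P)\big\|_1\le C\sqrt\theta\sum_{k,l}2^{-\max\{k,l\}}\sqrt{R_kR_l}\sum_jw_{kj}w_{lj}.$$
Since $w_{kj}R_k\le\lambda_j\le1$, we have $R_k\sum_jw_{kj}^2\le1$. Cauchy–Schwarz gives $\sqrt{R_kR_l}\sum_jw_{kj}w_{lj}\le1$. The right side is thus at most $C\sqrt\theta$, whatever the value of $m$.

It remains to account for the roles that were given $x_0$. Changing the roles in $U_1$ from $P$ to $e_{x_0}$ costs at most $(e^{8\theta}-1)^{1/2}$ in $\|\cdot\|_1$, by Lemma 3(b). Changing those in $U_2$ one at a time costs at most $2\sqrt2\,\theta$, by Lemma 3(c). Including the abort probability, the total error is at most $C\sqrt\theta\le\delta$.

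*Step 5: central privacy.* Change the datum of user $j$ from $x$ to $x'$. Write $w_k=w_{kj}$ and $\eta=\eta_j\le1$. We may assume $\eta>0$. The tuple $\mathbf Q$ changes to $\mathbf Q'$, where $Q_k'=Q_k+w_k(e_{x'}-e_x)$. Mixing with the fixed output is post-processing, so it suffices to bound $D_\alpha(\Phi(\mathbf Q')\|\Phi(\mathbf Q))$. Since $w_kR_k\le1\le L_k$,
$$\nu:=\theta\sum_kR_kw_k^2\le\theta\eta\le\theta. \tag{9}$$

Consider the polynomial $\Phi(\mathbf Q+\zeta(\mathbf Q'-\mathbf Q))=\sum_rg_r\zeta^r$. By Lemma 3(b), its norm is at most $e^{4\nu|\zeta|^2}$. Cauchy's formula on the circle $|\zeta|=\nu^{-1/2}$ gives $\|g_r\|_{\mathbf Q}\le e^4\nu^{r/2}$. Also, (7) gives $\|g_1\|_{\mathbf Q}\le C\sqrt\theta\eta$.

Let $\xi=\Phi(\mathbf Q')(Y)/\Phi(\mathbf Q)(Y)$, and take expectations under $\mathbf Q$. Then $\mathbb E\xi=1$ and
$$\mathbb E(\xi-1)^2\le\big(C\sqrt\theta\eta+C\nu\big)^2\le C\theta\eta^2. \tag{10}$$
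For $\alpha=2$ and small $c_\alpha$, this proves the claim.

Now let $\alpha\ge3$. For all $\xi\ge0$,
$$\xi^\alpha-1-\alpha(\xi-1)\le C(\xi-1)^2+C(\xi-16)_+^\alpha.$$
By (3), $\xi=\mathbb E[\Lambda\mid Y]$, where $u_i=w_k(r_{i,x'}-r_{i,x})\ge-1$ for $i\in S_k$. Jensen's inequality gives
$$\mathbb E(\xi-16)_+^\alpha\le\mathbb E[\Lambda^\alpha\mathbf 1\{\Lambda>16\}].$$
We split this expectation according to whether some $u_i$ exceeds one.

For $i\in S_k$, (4) gives $\mathbb E_\sigma[(1+u_i)^\alpha\mathbf 1\{u_i>1\}]\le Cw_k^\alpha\ell_i$. The laws $Q_k$ and $Q_k'$ share a component of weight $1-w_k$. Joint convexity therefore gives
$$\mathbb E_\sigma(1+u_i)^\alpha\le1-w_k+w_ke^{(\alpha-1)\ell_i}\le e^{Cw_k\ell_i},$$
and the product of these last bounds is at most $e^{C\theta\lambda_j}\le C$. A union bound and Lemma 3(a) yield
$$\mathbb E[\Lambda^\alpha\mathbf 1\{\max_iu_i>1\}]\le C\theta\sum_kR_kw_k^\alpha\le C\theta\sum_kw_k^{\alpha-1}\le C\theta\eta^2. \tag{11}$$
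The final inequality uses $\alpha\ge3$.

For the complementary event, choose $b$ with $4^b=1/\nu$. By (9), $b\ge\alpha$ when $c_\alpha$ is small. For $u\ge-1$, Taylor's formula gives
$$(1+u)^b\mathbf 1\{u\le1\}\le1+bu+4^bu^2.$$
By (4), $\mathbb E_\sigma u_i=0$ and $\mathbb E_\sigma u_i^2\le8w_k^2\ell_i$. Lemma 3(a) now gives
$$\mathbb E[\Lambda^\alpha\mathbf 1\{\Lambda>16,\ \max_iu_i\le1\}]\le16^{\alpha-b}\exp(8\cdot4^b\nu)=16^\alpha e^8\nu^2\le C\theta\eta^2.$$
Together with (10) and (11), this shows that $\mathbb E\xi^\alpha\le1+C\theta\eta^2$. For small $c_\alpha$, the central loss is at most $\eta^2$. ∎

**Proof of Theorem 2**

For part 1, take the staircase that Lemma 1 gives for $\boldsymbol\varepsilon$. By hypothesis, $\boldsymbol\varepsilon'$ has capacity at least $8$ for each of its bundles. Lemma 2 gives an allocation with $\lambda_j\le\varepsilon_j'^{(l)}\le1$ and $\eta_j^2\le\varepsilon_j'^{(c)}$. Proposition 1 gives the simulation.

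For part 2, Theorem 1 gives an $\boldsymbol\varepsilon$-protocol with success probability at least $0.9$ on $\mathsf T(R,L)$. A $\delta$-simulation would succeed with probability at least $0.9-\delta>0.4$, which Theorem 1 rules out for $\boldsymbol\varepsilon'$. ∎

**Proofs of Corollaries 1 and 2**

In Corollary 1, suppose $K_{\boldsymbol\varepsilon}(R,L)\ge\theta/4$. Then $R\le4na/\theta$ and $L\le4n\sqrt b/\theta$. Also, $L\le\sqrt R\le4\sqrt{na}/\theta$. Hence $K_{\boldsymbol\varepsilon'}(R,L)=\min\{n'a'/R,\ n'\sqrt{b'}/L\}\ge8$, and Theorem 2 applies.

In Corollary 2, the single bundle $(R,\sqrt R)$ $\theta$-covers $\boldsymbol\varepsilon$. Apply Proposition 1 with $w_j=\lambda_j/R$. ∎

**Proof of Theorem 3**

*A lower bound on payments.* Consider any mechanism allowed in $\mathrm{OPT}(p,\theta/64)$, with losses $\ell_i(\mathbf c)$ and $s_i(\mathbf c)^2$. User $i$'s cost is $s_i^2+c_i(\ell_i-s_i^2)$. By incentive compatibility, her interim utility is convex in $c_i$, with derivative $-\mathbb E_{\mathbf c_{-i}}[\ell_i-s_i^2]$ almost everywhere. By individual rationality, it is nonnegative at $c_i=1$. Integrating and exchanging the order of integration gives
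$$\mathbb E\,t_i\ge\mathbb E\big[s_i^2+\psi_i(c_i)(\ell_i-s_i^2)\big], \tag{12}$$
with equality when the utility at $c_i=1$ is zero.

Since $\ell_i\ge s_i^2$, replacing $\psi_i$ by $\tilde\psi_i\in[0,1]$ can only decrease the integrand. The resulting expression is at least both $s_i^2$ and $\tilde\psi_i\ell_i$. Therefore
$$\mathbb E\sum_it_i\ge\frac12\,\mathbb E\sum_i(\tilde\psi_i\ell_i+s_i^2). \tag{13}$$

*Comparison with (2).* Fix $\mathbf c$ and apply Lemma 1 to this mechanism's profile. Its protocol has success probability at least $p$, so the resulting staircase is in the table. Apply Lemma 2 to the same profile with $A=\theta/4$. This gives an allocation with
$$\lambda_j\le32\ell_j/\theta\le1/2,\qquad\eta_j\le32s_j/\theta.$$
Moreover, $\sum_kR_k=\sum_j\lambda_j\le n$, so the algorithm considers this staircase. It thus has a feasible solution, and the value it selects is at most
$$(32/\theta)^2\sum_j(\tilde\psi_j\ell_j+s_j^2). \tag{14}$$

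*Incentives.* Fix $\mathbf c_{-j}$ and two reports $c<c'$ of user $j$. If $\psi_j(c')\ge1$, then $z_j(c')=0\le z_j(c)$. Otherwise, the feasible set is the same under both reports, and adding the two optimality inequalities gives
$$\big(\psi_j(c')-\psi_j(c)\big)\big(\lambda_j(c')-\lambda_j(c)\big)\le0.$$
By Assumption 1, $z_j$ is nonincreasing in her report.

A user of type $c$ who makes any report $\hat c$ has utility $(\hat c-c)z_j(\hat c)+\int_{\hat c}^1z_j(u)\,du$. By monotonicity, this is maximized at $\hat c=c$, where it is nonnegative. It vanishes for a truthful user of type $1$.

Equality therefore holds in (12) for Algorithm 1. Its expected payment to user $j$ is
$$\mathbb E\big[\varepsilon_j^{(c)}+\psi_j(c_j)z_j\big]=\mathbb E\big[\tilde\psi_j\lambda_j+\eta_j^2\big].$$
Combining this with (13) and (14), and taking the infimum over competing mechanisms, proves the payment bound.

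*Guarantees and computation.* By Proposition 1, the success probability is at least $p-\delta$, and the actual losses are at most $\lambda_j$ and $\eta_j^2$. These do not exceed the promised losses. Also, $\varepsilon_j^{(l)}=\lambda_j+\eta_j^2\le3/4$.

A dyadic staircase with all $R_k\le n$ is determined by the exponents of its $R_k$ and of its $L_k$. These form two subsets of $\{0,\dots,\lfloor\log_4n\rfloor\}$, so there are at most $4n$ such staircases, each with at most $1+\log_4n$ bundles. By (1), each problem (2) is a convex quadratic program in $w$. ∎
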